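# Global Regulation of Feedforward Nonlinear Systems: Exponential Speed Limits for Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article asks how fast an uncertain feedforward system of order $n$ can be regulated when only its first state is measured. The nonlinearities may vary with time and have linear growth rate $\theta\ge1$. For $n\ge60$, no deterministic causal output feedback, even one that knows $\theta$, guarantees an exponential convergence rate of $2^{26}n^5\,2^{-n}/\theta$. Every regulator also has a worst-case output peak of at least $2^{n^2/2-O(n\ln n)}$ from normalized initial states. For linear time-invariant controllers of any order, and for switching controllers that lock onto one, the best rate is $\kappa^{-n}/\theta$ up to factors polynomial in $n$. Here $\kappa=e^{4\mathcal G/\pi}=3.2099\ldots$, and $\mathcal G$ is Catalan's constant. A low-gain controller with Butterworth coefficients attains this rate. For nonlinearities piecewise continuous in time, a switching gain attains it without knowing $\theta$. State feedback achieves the much larger rate $e^{-O(\sqrt n)}/\theta$. For unrestricted output feedback, the exact base in $[2,\kappa]$ remains open.

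**Index Terms**—Feedforward nonlinear systems, output feedback, convergence speed, fundamental limitations, logic-based switching gain.

## I. Introduction

Feedforward nonlinear systems are usually controlled by making the closed loop slow. Nested saturations [2] and forwarding [3] treat the integrators one at a time. Gain scaling [4] slows a linear observer and a linear feedback by a common factor until they dominate the uncertainty. That factor may be constant, time-varying, dynamic, or selected by a switching logic.

Fan, Zhang, Feng, and Li [1] used a logic-based switching (LBS) gain to regulate feedforward systems with unknown, input-output-dependent growth rates. They identified slow convergence and poor transients as common weaknesses of gain scaling, and their simulations show large improvements in both. Their theorems do not quantify performance, so two questions remain. (i) *Are slow convergence and large peaks defects of the known designs, or must every output feedback have them?* (ii) *What is the best speed that a switching gain can deliver?*

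Several earlier limitations are related to these questions. Sussmann and Kokotović [5] studied the peaks caused by fast feedback. Xie and Guo [6] bounded the uncertainty that any causal feedback can tolerate in discrete time, by constructing the plant in response to the controller. We use the same style of argument. The closest result on the role of the order is that of Tsiamis *et al.* [7]: learning to control an underactuated stochastic linear system can require exponentially many samples. To our knowledge, no order-dependent speed limit was known for continuous-time feedforward systems. The usual information bounds do not apply to them, because the output is noise-free and the uncertainty vanishes at the origin.

The contributions are the following.

- ***For arbitrary controllers:*** The best guaranteed rate is $e^{-\Theta(n)}/\theta$, and the least worst-case peak is $e^{\Theta(n^2)}$ (Theorems 1 and 3). The proof shows that every corrective action creates a new error that the plant can hide exactly from the output.
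- ***For linear and LBS controllers:*** For controllers that lock onto a linear time-invariant (LTI) law, the best rate is $\kappa^{-n}/\theta$ up to polynomial factors (Theorems 2 and 3). A switching mechanism attains this rate under the assumption of [1], with $\theta$ replaced by the unknown local growth rate (Theorem 4).
- ***For the choice of sensors:*** Linear state feedback achieves a rate $e^{-O(\sqrt n)}/\theta$ (Proposition 1). The exponential barrier is therefore caused by the restricted measurement.

These are worst-case statements over time-varying nonlinearities, for $\theta\ge1$ and deterministic controllers.

Section II formulates the problem. Section III proves the limits for arbitrary controllers, and Section IV treats linear and switching controllers. Section V gives comparisons, and Section VI concludes.

## II. Preliminaries and Problem Formulation

We write $|\cdot|$ for the maximum norm of a vector and $\mathrm j$ for the imaginary unit. Let
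$$\mathcal G=\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^2},\qquad \kappa=e^{4\mathcal G/\pi}.$$

### A. Butterworth Polynomials

The Butterworth polynomial of degree $k$ is
$$h_k(s)=\prod_{l=1}^k(s+e^{\mathrm j\varphi_l}),\qquad \varphi_l=\frac{(2l-k-1)\pi}{2k}.$$
It has positive coefficients and satisfies the classical identities $h_k(s)=s^kh_k(1/s)$ and $|h_k(\mathrm j\omega)|^2=1+\omega^{2k}$. Its roots have real parts at most $-\sin(\pi/2k)\le-1/k$.

**Lemma 1.** $\kappa^k\le h_k(1)^2\le4\kappa^k$.

*Proof:* We have $h_k(1)=\prod_l2\cos(\varphi_l/2)$, and the $\varphi_l$ are the midpoints of $k$ equal subintervals of $[-\pi/2,\pi/2]$. On this interval the function
$$\ln\big(2\cos(\varphi/2)\big)=\sum_{l\ge1}(-1)^{l+1}\frac{\cos l\varphi}{l}$$
is concave, has mean $2\mathcal G/\pi$, and has total variation $\ln2$. Hence $0\le\ln h_k(1)-2k\mathcal G/\pi\le\ln2$. ∎

### B. Problem Formulation

For $n\ge5$, consider
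$$\dot x_i=x_{i+1}+f_i(t,x,u)\quad(1\le i\le n-1),\qquad \dot x_n=u,\qquad y=x_1.\tag{1}$$
Throughout, $x_{n+1}$ denotes $u$. A *plant* is a choice of functions $f_i$, measurable in $t$ and continuous in $(x,u)$. The class $\mathcal F_\theta$ consists of the plants with
$$|f_i|\le\theta\sum_{j=i+2}^{n+1}|x_j|.\tag{2}$$
This is the constant-rate case of the growth condition in [1]. The subclass $\mathcal F^0_\theta$ is defined by $|f_i|\le\theta|x_{i+2}|$. Our limits are proved for $\mathcal F^0_\theta$, so they hold for every larger class. Our designs work on all of $\mathcal F_\theta$.

An *output feedback* is any deterministic rule that determines $u$ on $[0,t]$ from $y$ on $[0,t]$. It may be nonlinear, time-varying, hybrid, or infinite-dimensional, and it may depend on $\theta$. Closed-loop solutions have locally integrable $u$. A *history* is a closed-loop solution on some $[0,\tau]$, $\tau\ge0$, for some plant in the class. We use three consequences of causality.

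1. A history remains a history if the plant is changed after its final time.
2. A plant trajectory with the same input and output as a history is itself a history.
3. The union of a nested sequence of histories is a solution.

A controller *regulates* a class if, for each plant, every history extends to $[0,\infty)$, $x$ is bounded along every solution, and $x(t)\to0$ along every solution on $[0,\infty)$. It *has rate* $\lambda>0$ if, in addition, $e^{\lambda t}|x(t)|$ is bounded along each solution. This bound may depend on the solution in any way. The controller's *peak* is the supremum of $|y(t)|$ over all plants and all solutions with
$$|x_j(0)|\le\theta^{1-j},\qquad 1\le j\le n.\tag{3}$$

### C. Scaling and Transfer Functions

The substitution
$$x_j(t)\ \mapsto\ r^{j-1}x_j(rt),\qquad 1\le j\le n+1,\tag{4}$$
multiplies rates by $r$. It maps $\mathcal F^0_\theta$ onto $\mathcal F^0_{\theta/r}$ for $r>0$, and $\mathcal F_\theta$ into $\mathcal F_{\theta/r}$ for $r\ge1$. With $r=\theta$, it maps (3) to the unit box. It therefore suffices to prove the limits for $\theta=1$.

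For the chain $\dot x_i=x_{i+1}+w_i$, $1\le i\le n$, under a linear controller, let $G_{ji}$ be the transfer function from $w_i$ to $x_j$. If $u=-C(s)y$, put $S=(1+C/s^n)^{-1}$ and $T=1-S$. Since $y=s^{-n}u+\sum_is^{-i}w_i$,
$$G_{ji}=s^{j-1-i}S\quad(j\le i),\qquad G_{ji}=-s^{j-1-i}T\quad(j>i).\tag{5}$$

## III. Limits of Arbitrary Output Feedback

Fix an output feedback that regulates $\mathcal F^0_1$. Let $n\ge60$, and put
$$m=n-4,\qquad q=\frac{m-2}{2},\qquad K=2^{n-26}n^{-5}.$$
Then $K\ge4$.

We construct a plant in rounds. Each round starts with a polynomial drift in $x_3$, which the controller must eventually correct. The nonlinearity $f_{n-1}$ converts the corrective effort into a new drift. Meanwhile $f_1$ and $f_2$, powered by the old drift, cancel the effect of the new one on $y$.

### A. Fans of Histories

A *fan* at time $\tau$, with length $L>0$ and slope $D>0$, is a family of histories $x^\sigma$ on $[0,\tau]$, $\sigma\in[-1,1]$, such that
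$$x^\sigma_{3+j}(\tau)=x^0_{3+j}(\tau)+\sigma g^{(j)}(\tau),\qquad 0\le j\le m+1.$$
Here $g(t)=\int(t-t')^m\,d\mu(t')$ for a finite nonnegative measure $\mu$ on $[\tau-L,\tau]$, and $D=\dot g(\tau)$. The *potential* of the fan is
$$\Psi=DL^{-q}.$$

For $t>\tau$,
$$\frac{\dot g(t)}{g(t)}\le\frac m{t-\tau},\qquad \frac{\dot g(t)}D\ge\Big(1+\frac{t-\tau}L\Big)^{m-1},\qquad \frac{g(t)}{g(\tau)}\le\Big(\frac{\dot g(t)}D\Big)^2.\tag{6}$$
The first two inequalities follow by comparing integrands. For the third, the Cauchy–Schwarz inequality gives $\dot g^2\le\frac m{m-1}g\ddot g$, so $\dot g/g\le2\ddot g/\dot g$, and we integrate.

Comparing integrands also gives $g^{(m)}(\tau)\ge DL^{1-m}$. Considering $L\ge1$ and $L\le1$ separately, we obtain
$$\max\{\dot g(\tau),\,g^{(m)}(\tau)\}\ge\Psi.\tag{7}$$

For $t\ge\tau$, define
$$\Lambda=1+\ln\frac{g(t)}{g(\tau)},\qquad \beta=\frac{\dot\Lambda}{\Lambda^2},\qquad \phi=\frac{\dot g}{160\,m\Lambda^4}.$$
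Then $\Lambda$ increases from $1$ to $\infty$, and
$$\int_\tau^\infty\beta\,dt=1,\qquad 0<\beta\le\frac m{t-\tau}.\tag{8}$$
With $\Gamma=\dot g/D\ge1$, (6) gives $\Lambda\le1+2\ln\Gamma\le8m\,\Gamma^{1/(4m-4)}$. Since $160\cdot8^4<2^{20}$, another use of (6) yields
$$\phi(t)\ge2^{-20}m^{-5}D\Big(1+\frac{t-\tau}L\Big)^{2q}.\tag{9}$$

### B. Selection of a History

Let $z^\sigma$ be the polynomial of degree at most $m+1$ whose $j$th derivative at $\tau$ is $x^\sigma_{3+j}(\tau)$. This is the motion of $x_3$ when $u=0$ and $f=0$, and $z^\sigma=z^0+\sigma g$.

We need a member of the fan for which $z^\sigma$ and $\dot z^\sigma$ are never small together. The argument is an elementary quantitative Sard estimate in the spirit of [8].

**Lemma 2.** There is $\sigma\in[-1,1]$ such that $|x^\sigma(\tau)|\ge\Psi/4$ and
$$\big((\beta z^\sigma)^2+(\dot z^\sigma)^2\big)^{1/2}\ge4\phi\qquad\text{for all }t\ge\tau.\tag{10}$$

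*Proof:* Regard $R=z^0/g$ as a function of $\Lambda$. Its derivative is
$$R'=\frac{\dot z^0g-z^0\dot g}{g\dot g},$$
a ratio of polynomials in $t$ of degree at most $2m$.

For integers $l\ge1$, put $\eta_l=1/(20ml^2)$ and
$$E_l=\{\Lambda\in[l,l+1]:|R'|\le\eta_l\}.$$
Unless $E_l$ is the whole interval, each of its components contains one of the at most $4m$ solutions of $R'=\pm\eta_l$. Thus $E_l$ has at most $4m$ components, and $R$ varies by at most $\eta_l$ on each.

The values of $\sigma$ for which $|R+\sigma|\le\eta_l$ somewhere on $E_l$ therefore have measure at most $12m\eta_l$. The sum of these bounds is $\pi^2/10<1$. By (7), the values with $|x^\sigma(\tau)|<\Psi/4$ have measure at most $1/2$.

Choose $\sigma\in[-1,1]$ outside all these sets. Then
$$\max\{|R+\sigma|,|R'|\}\ge\frac1{20m\Lambda^2}\qquad\text{for all }t\ge\tau.$$
Finally, $\beta z^\sigma=\dot g\Lambda^{-2}(R+\sigma)$ and $\dot z^\sigma=\dot g\,(R+\sigma+R')$. The left side of (10) is therefore at least $\frac12\dot g\Lambda^{-2}\max\{|R+\sigma|,|R'|\}\ge4\phi$. ∎

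### C. Construction of the Hidden Error

**Lemma 3.** The history selected in Lemma 2 has extensions that form a fan at a time $\tau'>\tau$, with length $L'=\tau'-\tau$ and potential
$$\Psi'\ge\frac K{1+L'}\,\Psi.\tag{11}$$

*Proof:* Write $z=z^\sigma$. Continue the selected history with $f=0$, and call the resulting solution $(x,u)$. Define
$$J(t)=\frac1{m!}\int_\tau^t(t-t')^m|u(t')|\,dt'.$$
Then $J\le(t-\tau)\dot J/m$. Since $x_3^{(m+2)}=u$, Taylor's formula and (8) give
$$\beta|x_3-z|\le J,\qquad |x_4-\dot z|\le J,\qquad \beta J\le\dot J.\tag{12}$$

For $\varsigma\in[-1,1]$, put
$$\tilde x_{3+j}=x_{3+j}+\varsigma J^{(j)}\quad(0\le j\le m),\qquad \tilde x_n=x_n,$$
and let $Q=(\beta^2\tilde x_3^2+\tilde x_4^2)^{1/2}$. As long as $J+\dot J\le\phi$, (10) and (12) imply
$$Q\ge4\phi-2J-2\dot J\ge2\phi\ge2J.\tag{13}$$

Suppose that $J+\dot J<\phi$ for all $t\ge\tau$. Then (13) with $\varsigma=0$, together with (8) and (9), contradicts $x\to0$. Hence there is a first time $\tau'>\tau$ at which $J+\dot J=\phi$.

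On $[\tau,\tau']$, define
$$v(t)=\int_\tau^t\frac{\varsigma J\beta^2\tilde x_3}{Q^2}\,dt',\qquad \alpha(t)=\frac{\varsigma J\tilde x_4}{Q^2}.$$
By (13), $|\alpha|\le1/2$ and $|\dot v|\le\beta/2$. By (8), $|v|\le1/2$. Moreover,
$$\dot v\,\tilde x_3+\alpha\tilde x_4=\varsigma J.$$
Set $\tilde x_1=x_1$ and $\tilde x_2=x_2+v\tilde x_3$. Differentiation gives
$$\dot{\tilde x}_1=\tilde x_2-v\tilde x_3,\qquad \dot{\tilde x}_2=\tilde x_3+(v-\alpha)\tilde x_4,\qquad \dot{\tilde x}_{n-1}=\tilde x_n+\varsigma|u|,$$
and all other equations are unperturbed.

Thus $\tilde x(\tau)=x(\tau)$, and $\tilde x$ solves (1) with
$$f_1=-v(t)x_3,\qquad f_2=(v(t)-\alpha(t))x_4,\qquad f_{n-1}=\varsigma|u|.$$
This plant belongs to $\mathcal F^0_1$. The input and output of $\tilde x$ equal those of $x$, so $\tilde x$ extends the selected history for every $\varsigma$.

These extensions form a fan at $\tau'$ with measure $|u|\,dt/m!$ on $[\tau,\tau']$. Since $J(\tau')\le L'\dot J(\tau')$, its slope satisfies
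$$D'=\dot J(\tau')\ge\frac{\phi(\tau')}{1+L'}.$$
Using (9) and $(1+L'/L)^2\ge4L'/L$, we obtain
$$D'(L')^{-q}\ge\frac{2^{-20}m^{-5}\,4^q}{1+L'}\,DL^{-q}.$$
As $4^q=2^{n-6}$, this proves (11). ∎

### D. Main Results

**Theorem 1.** Let $n\ge60$ and $\theta>0$. Consider any output feedback that regulates $\mathcal F^0_\theta$.

(a) If it has rate $\lambda$, then $\lambda<2^{26}n^5\,2^{-n}/\theta$.

(b) Its peak is at least
$$\frac{(2^{n-28}n^{-5})^{(n-6)/2}}{8\,(n-5)!}=2^{\,n^2/2-O(n\ln n)}.$$

*Proof:* By (4), take $\theta=1$. Let $g(t)=(1+t)^m/m!$. Consider the initial states with $x^\sigma_{3+j}(0)=\sigma g^{(j)}(0)$ and $x^\sigma_1(0)=x^\sigma_2(0)=0$. They lie in the unit box and form a fan at $\tau_0=0$, with $L_0=1$ and $\Psi_0=1/(m-1)!$.

Apply Lemmas 2 and 3 repeatedly. This gives fans at times $\tau_k$, with lengths $L_k=\tau_k-\tau_{k-1}$, slopes $D_k$, and potentials $\Psi_k$. The selected histories are nested. Their union is one solution, for one plant, and it satisfies
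$$|x(\tau_k)|\ge\Psi_k/4.\tag{14}$$

(a) The inequality $1/a\ge e^{1-a}$ for $a>0$ gives $K/(1+L_k)\ge e^{1/2-L_k/K}$. By (11),
$$\Psi_k\ge\Psi_0\,e^{k/2-\tau_k/K}.$$
By (14), $e^{t/K}|x(t)|$ is unbounded. Hence $\lambda<1/K$.

(b) Whenever $L_k\le K/4$, (11) gives $\Psi_k\ge2\Psi_{k-1}$. The solution in (14) is bounded, so there is a first $k\ge1$ with $L_k>K/4$. For this $k$,
$$D_k=\Psi_kL_k^q\ge\Psi_0\frac K{2L_k}L_k^q\ge\Psi_0(K/4)^q.$$

Let $Y_j$ be the supremum of $|x_j|$ over all solutions that start in the unit box. The extreme members of the $k$th fan differ by $2D_k$ in $x_4$, so $Y_4\ge D_k$.

To pass from $x_4$ to $y$, continue any history ending at $t_0$ with $f_i=-x_{i+2}$ and all other nonlinearities zero. Then $\frac d{dt}[e^{-t}(x_i+x_{i+1})]=-e^{-t}x_i$. Boundedness of the solution gives
$$x_i(t_0)+x_{i+1}(t_0)=\int_0^\infty e^{-t}x_i(t_0+t)\,dt.$$
Hence $Y_{i+1}\le2Y_i$, and $Y_1\ge D_k/8$. ∎

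**Remark 1.** The constructed plant uses only three nonlinearities. It is piecewise continuous in time unless the $\tau_k$ accumulate, in which case the state is unbounded on a finite interval. No bound on the control amplitude or bandwidth was used. The numerical constants have not been optimized.

## IV. Switching Adaptive Output Feedback Control

### A. Speed Limit of Linear and LBS Controllers

Call an output feedback *eventually linear* on $\mathcal F^0_\theta$ if some history with nonzero final state has the following property: along all its extensions, the controller acts as one fixed proper, finite-dimensional LTI system.

**Remark 2.** Every proper finite-dimensional LTI controller is eventually linear. So is every regulator that switches among such controllers, provided that each solution has finitely many switchings and no solution with $x(0)\neq0$ has $x\equiv0$ from some time on. Otherwise, every history with nonzero final state could be extended through another switching, and then for at least one more time unit, to a nonzero state. Repeating this would give infinitely many switchings.

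For the controller of [1], the joint state $(x,\hat x)$ cannot reach zero, because its derivative is bounded by a multiple of its norm. The second proviso therefore holds whenever the state of that controller is observable from $u$.

**Theorem 2.** Let $n\ge5$ and $\theta>0$. If an eventually linear controller has rate $\lambda$ on $\mathcal F^0_\theta$, then
$$\lambda\le96\,n^2\kappa^{4-n}/\theta.$$
The same holds if the class is restricted to plants that are piecewise continuous in time.

*Proof:* Take $\theta=1$.

*Step 1: Uniform bounds.* Start with a history after which the controller is linear. It has an extension, ending at some $t_1$ with $x(t_1)\neq0$, for which all the numbers
$$M_j=\sup e^{\lambda t}|x_j(t)|,\qquad 1\le j\le n,$$
are finite. The supremum is over all further extensions and all $t\ge t_1$.

Indeed, otherwise we could choose nested histories with $e^{\lambda t_k}|x(t_k)|\ge k$, contradicting the rate. These times would tend to infinity, since the closed loop has linear growth, so piecewise continuity would be preserved.

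Each $M_j$ is positive. If $M_j=0$, the extension with $f=0$ has a polynomial output that tends to zero, which forces $x(t_1)=0$.

*Step 2: Frequency-domain bounds.* Fix $i\in\{1,n-1\}$ and $s$ with $\operatorname{Re}s>0$. Choose an extension ending at a time $t_0$ with $e^{\lambda t_0}|x_{i+1}(t_0)|\ge\frac78M_{i+1}$. Continue it with $f_i=|x_{i+2}|$ and all other nonlinearities zero.

Then $f_i=|\dot x_{i+1}|$ along the solution. Since $\frac78-e^{-1}>\frac12$,
$$\int_{t_0}^{t_0+1/\lambda}f_i\,dt\ge\tfrac12M_{i+1}e^{-\lambda t_0}.$$
Split this interval into $\lceil|s|/\lambda\rceil$ equal parts. One part $[t',t'']$, of length at most $1/|s|$, carries at least the fraction $\lambda/(|s|+\lambda)$ of the integral.

Compare the two extensions in which $f$ is set to zero from $t'$ on and from $t''$ on. With the time origin at $t'$, their difference is the zero-state response of the linear loop to a pulse $w_i\ge0$ supported in $[0,1/|s|]$. The Laplace transform $W$ of the pulse satisfies
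$$|W(s)|\ge e^{-1}\cos(1)\int w_i\,dt\ge\frac{\lambda M_{i+1}e^{-\lambda t_0}}{12(|s|+\lambda)}.$$
The transform of the difference in $x_j$ is $G_{ji}W$, and its modulus at $s$ is at most $2M_je^{-\lambda t_0}/(\operatorname{Re}s+\lambda)$. Therefore $G_{ji}$ has no pole at $s$, and
$$|G_{ji}(s)|\le\frac{24}\lambda\,\frac{M_j}{M_{i+1}}\,\frac{|s|}{\operatorname{Re}s}.$$

Put $d=n-2$ and $\rho=(M_n/M_2)^{1/d}$. Taking $(i,j)=(n-1,2)$ and $(i,j)=(1,n)$ in (5) gives
$$\max\Big\{\Big|\frac\rho s\Big|^d|S(s)|,\ \Big|\frac s\rho\Big|^d|T(s)|\Big\}\le\frac{24}\lambda\,\frac{|s|}{\operatorname{Re}s}.\tag{15}$$

*Step 3: A contour integral.* Substitute $s=\rho\,\zeta^{1-1/d}$, where $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$. Then $|s|/\operatorname{Re}s\le1/\sin(\pi/2d)\le d$. With $k=n-4$ and $A=24d/\lambda$, (15) becomes
$$|S|\le A|\zeta|^{k+1},\qquad |T|\le A|\zeta|^{-k-1}.$$

Let $F(\zeta)=h_k(\zeta)h_k(1/\zeta)$. On the imaginary axis, $|F|=|\zeta|^k+|\zeta|^{-k}$. Integrate
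$$F/\zeta=FS/\zeta+FT/\zeta$$
over the right half of the unit circle.

The first term is bounded in the right half disc. Its contour can be moved to $[-\mathrm j,\mathrm j]$, where its modulus is at most $2A$. The second term is $O(|\zeta|^{-2})$ at infinity. Its contour can be moved to the rest of the imaginary axis, where its modulus is at most $2A|\zeta|^{-2}$. Hence
$$\int_{-\pi/2}^{\pi/2}F(e^{\mathrm j\varphi})\,d\varphi\le8A.$$

The integrand is $|h_k(e^{\mathrm j\varphi})|^2$, a nonnegative cosine polynomial of degree $k$ with positive coefficients. It is at least $h_k(1)^2\cos k\varphi$ for $|\varphi|\le\pi/2k$. By Lemma 1, $2\kappa^k/k\le8A$. Thus $\lambda\le96\,kd\,\kappa^{-k}$. ∎

**Remark 3.** The constant $\kappa$ also appears in Kalyabin's asymptotics for the best extension of Sobolev functions from a half-line [9]. Bounding two weighted sensitivities together, as in (15), is familiar from coprime-factor robustness [10]. Steps 1 and 2 show that pointwise bounded, memoryless nonlinearities already force such bounds.

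### B. Design of the Controller

We first give a weighted small-gain estimate. The weights will be needed in Section V.

**Lemma 4.** Consider a linear controller with zero initial state whose nominal closed-loop eigenvalues have real parts less than $-\nu<0$. Suppose that $H\ge1$ and $0<d_2\le\dots\le d_{n+2}=1$ satisfy
$$d_j|G_{ji}(s)|\le H\min\{d_{i+2},\,1/|s|\}\tag{16}$$
for $\operatorname{Re}s=-\nu$, $1\le i\le n$, and $2\le j\le n+1$. If (2) holds along a solution on $[0,t_*]$ with constant $\epsilon=1/(2n^2H)$, then on that interval
$$|x(t)|\le\frac{4n^2H}{d_2\sqrt{2\nu}}\,e^{-\nu t}|x(0)|.\tag{17}$$
The input and the controller state obey a bound of the same form, with a constant that depends only on the controller.

*Proof:* Set $w_i=f_i$ on $[0,t_*]$ and $w_i=0$ afterward, with $w_n=0$. Let $\|\cdot\|_\nu$ be the $L^2$ norm after multiplication by $e^{\nu t}$, and put
$$X=\sum_{j=2}^{n+1}d_j\|x_j\|_\nu<\infty.$$
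Monotonicity of the weights gives $d_{i+2}\|w_i\|_\nu\le\epsilon X$.

The initial value $x_i(0)$ acts as an impulse in $w_i$, and $\frac1{2\pi}\int_{\mathbb R}\min\{1,\omega^{-2}\}\,d\omega<1$. Parseval's identity and (16) therefore give $X\le n^2H(\epsilon X+|x(0)|)$. Hence $X\le2n^2H|x(0)|$.

Also $\|\dot x_j\|_\nu\le2X/d_2$. Applying the Cauchy–Schwarz inequality to $x_j(t)=-\int_t^\infty\dot x_j$ proves (17). The last assertion follows from the bound on $\|w_i\|_\nu$ and variation of constants. ∎

We use the controller structure of [1]:
$$\dot{\hat x}_i=\hat x_{i+1}+a_ir^{-i}(y-\hat x_1)\quad(1\le i\le n),\qquad u=-\sum_{i=1}^n\frac{b_i\hat x_i}{r^{n-i+1}},\tag{18}$$
with $\hat x_{n+1}=u$ and $\hat x(0)=0$. Both sets of coefficients are taken from the Butterworth polynomial:
$$s^n+\sum_{i=1}^na_is^{n-i}=s^n+\sum_{i=1}^nb_is^{i-1}=h_n(s).$$

**Theorem 3.** Let $n\ge5$, $\theta\ge1$, and $r=32n^2\kappa^n\theta$. On $\mathcal F_\theta$, controller (18) has rate
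$$\lambda=\frac{\kappa^{-n}}{128\,n^4\theta}$$
and peak at most $\kappa^{n^2+O(n\ln n)}$.

*Proof:* After the scaling (4), the controller has $r=1$, and the nominal characteristic polynomial is $\chi=h_n^2$. The controller is strictly proper of order $n$. Hence $\chi T$ consists of the terms of $\chi$ of degree below $n$, and $\chi S$ consists of the remaining terms.

By (5), each $\chi G_{ji}$ in (16) is a polynomial of degree at most $2n-1$. The absolute values of its coefficients sum to at most $\chi(1)$.

Let $\nu=1/(4n^2)$ and $s=-\nu+\mathrm j\omega$. The roots of $\chi$ have real parts at most $-1/n$, so
$$|\chi(s)|\ge(1-n\nu)^{2n}(1+\omega^{2n})\ge\tfrac14\max\{1,|s|\}^{2n}.$$
Here we used $(1-n\nu)^{2n}\ge\frac12$ and $(1+\nu)^{2n}\le2$. By Lemma 1, (16) holds with $d_j=1$ and $H=16\kappa^n$.

The scaled growth rate $\theta/r$ equals $1/(2n^2H)$, so Lemma 4 gives the rate $\nu/r$. Under (3), the scaled initial state has norm at most $(r/\theta)^{n-1}$. The peak bound then follows from (17). ∎

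### C. Design of the Switching Mechanism

Now consider the plants of [1].

**Assumption 1.** The $f_i$ are piecewise continuous in $t$, continuous in $(x,u)$, and satisfy
$$|f_i|\le\theta\gamma(u)(1+|y|^p)\sum_{j=i+2}^{n+1}|x_j|.$$
The continuous function $\gamma\ge0$ and the exponent $p\in[0,1/n)$ are known, while $\theta$ is unknown.

Theorem 1 of [1] and its proof supply an output feedback $\mathcal K_0$, independent of $\theta$, with the following properties under Assumption 1. Every solution is global and bounded, has finitely many switchings, and satisfies $x\to0$ and $u\to0$.

The gain of $\mathcal K_0$ never decreases, so a large transient can leave the loop permanently slow. We use $\mathcal K_0$ only to approach the origin, following the idea of uniting local and global output feedbacks [11]. Whenever $|y|,|u|\le1$, (2) holds with the unknown constant
$$\theta_0=\max\Big\{1,\ 2\theta\max_{|u|\le1}\gamma(u)\Big\}.$$

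**Lemma 5.** For each $\vartheta\ge1$ there are $\Delta,B\ge1$ with the following property. If (2) holds with constant $\vartheta$ along a trajectory of (1) on $[t-\Delta,t]$, then
$$|x(t)|\le B\operatorname*{ess\,sup}_{[t-\Delta,t]}(|y|+|u|).$$

*Proof:* Observability of the integrator chain gives
$$\sup|x|\le C_n\operatorname{ess\,sup}(|y|+|u|+|f|)$$
on any unit interval. Apply this after the scaling (4) with $r=\Delta$. Then $|f|\le n(\vartheta/\Delta)(|x|+|u|)$. For large $\Delta$, the term containing $|x|$ is absorbed by the left side. Undoing the scaling gives $B$. ∎

(I) *Initialization:* For $k=0,1,\ldots$, let
$$\vartheta_k=2^k,\qquad r_k=32n^2\kappa^n\vartheta_k,\qquad \lambda_k=\frac1{4n^2r_k}.$$
Take $\Delta_k,B_k$ from Lemma 5 for $\vartheta_k$. By Lemma 4 and the proof of Theorem 3, there is $A_k\ge1$ such that (18) with gain $r_k$ gives
$$|y|+|u|\le A_ke^{-\lambda_kt}|x(0)|$$
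for as long as (2) holds with constant $\vartheta_k$. Set $k=0$.

(II) *Switching Logic:*

1. Restart $\mathcal K_0$. Run it over consecutive windows of length $\Delta_k$ until $|y|+|u|\le1/(2A_kB_k)$ throughout one window. Let $t_k$ be the end of that window.
2. Apply (18) with gain $r_k$ and $\hat x(t_k)=0$.
3. If $|y|+|u|$ reaches $e^{-\lambda_k(t-t_k)}$, increase $k$ by one and return to step 1.

**Theorem 4.** Let $n\ge5$ and let Assumption 1 hold. From every initial state, this controller switches finitely often, keeps all signals bounded, and gives $|x(t)|=O(e^{-\lambda t})$ with
$$\lambda=\frac{\kappa^{-n}}{256\,n^4\theta_0}.$$

*Proof:* Assumption 1 is invariant under time shifts, so step 1 always terminates. During step 2 we have $|y|,|u|\le1$. Thus (2) holds with constant $\theta_0$, and there is no finite escape.

Suppose that $\vartheta_k\ge\theta_0$. Lemma 5 gives $|x(t_k)|\le1/(2A_k)$. Throughout step 2 we then have $|y|+|u|\le\frac12e^{-\lambda_k(t-t_k)}$, so step 3 is never triggered. Hence there is a last index $k$, and $\vartheta_k<2\theta_0$.

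For this index, $|y|+|u|<e^{-\lambda_k(t-t_k)}$ for all $t\ge t_k$. Lemma 5, applied with the true constant $\theta_0$, gives $x=O(e^{-\lambda_kt})$, and $\lambda_k\ge\lambda$. The observer is a stable linear system driven by $y$ and $u$, so $\hat x\to0$. ∎

**Remark 4.** The rate in Theorem 4 does not depend on the initial state. It is half the rate that Theorem 3 provides when $\theta_0$ is known. The theorem does not quantify the transient under $\mathcal K_0$.

## V. Examples and Comparisons

The exponential barrier disappears when the whole state is measured. The poles below follow the exponential clustering used by Newman [12], with the square-root spacing studied in [13].

Let $\mu_l=e^{-\frac\pi2\sqrt l}$, and define the coefficients $c_k$ by
$$\Pi(s)=\prod_{l=1}^n\Big(1+\frac{\mu_l}s\Big)=\sum_{k=0}^nc_ks^{-k}.$$

**Proposition 1.** Let $\theta\ge1$ and $r=18n^2\theta$. On $\mathcal F_\theta$, the state feedback $u=-\sum_{k=1}^nc_kr^{-k}x_{n+1-k}$ has rate
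$$\lambda=\frac{e^{-\frac\pi2\sqrt n}}{72\,n^3\theta}.$$

*Proof:* After the scaling (4), the nominal poles are $-\mu_l$. It suffices to verify (16) with $\nu=\mu_n/(4n)$, $d_j=c_{n+2-j}$, and $H=9$.

By Newton's inequalities, the sequence $c_k$ is log-concave. It is decreasing because
$$c_1\le\int_0^\infty e^{-\frac\pi2\sqrt\xi}\,d\xi=\frac8{\pi^2}<1=c_0.$$

Put $a=n-i$ and $b=n+2-j$. Solving the closed-loop equations gives
$$\Pi G_{ji}=\begin{cases}-\sum_{k>a}c_ks^{a-b+1-k},& b\le a+1,\\[2pt] \phantom{-}\sum_{k\le a}c_ks^{a-b+1-k},& b\ge a+2.\end{cases}\tag{19}$$
For $b=a+1$, the second expression equals $\Pi\,(G_{ji}+1)$.

Log-concavity gives $c_bc_k\le c_ac_{b+k-a}$ whenever $a$ lies between $b$ and $k$. Apply this to the first expression if $b\le a$, and to the second if $b\ge a+1$. In both cases $b+k-a\ge1$. With $\omega=|s|$, it follows that
$$c_b|G_{ji}(s)|\le c_a\Big(1+\frac{\omega(\Pi(\omega)-1)}{|\Pi(s)|}\Big).\tag{20}$$
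On $\operatorname{Re}s=-\nu$ we have $|s+\mu_l|^2\ge(1-\frac1{2n})(\omega^2+\mu_l^2)$. Hence $|\Pi(s)|\ge\frac12|\Pi(\mathrm j\omega)|\ge\frac12$.

First let $\omega\ge1$. Then $\omega(\Pi(\omega)-1)\le\omega(e^{1/\omega}-1)<2$, so (20) is at most $5c_a$. Only negative powers occur in (19), so also $|G_{ji}|\le2\Pi(1)/\omega\le2e/\omega$. This gives (16).

Now let $\omega=e^{-\ell}\le1$. Then
$$\ln\frac{\Pi(\omega)}{|\Pi(\mathrm j\omega)|}=\sum_{l=1}^n\psi\Big(\frac\pi2\sqrt l-\ell\Big),\qquad \psi(\xi)=\tfrac12\ln(1+\operatorname{sech}\xi).$$
The function $\psi$ is unimodal, satisfies $\psi(\xi)\le e^{-|\xi|}$, and has integral
$$2\int_0^1\frac{\ln(1+t)-\frac12\ln(1+t^2)}{t}\,dt=\frac{\pi^2}8.$$
Bounding the sum by the maximum plus the corresponding integral gives
$$\frac{\ln2}2+\frac8{\pi^2}\int_{-\ell}^\infty(\ell+\xi)\psi(\xi)\,d\xi\le\frac{\ln2}2+\ell+\frac8{\pi^2}<\ell+\ln4.$$
Thus $\omega\Pi(\omega)\le4|\Pi(\mathrm j\omega)|$, and (20) is at most $9c_a$. This gives (16) again. ∎

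Table I collects the results for the best guaranteed rate $\lambda^*$ on $\mathcal F_\theta$.

**Table I.** Bounds on $\ln\frac1{\theta\lambda^*}$ for $\theta\ge1$, up to $O(\ln n)$.

| Controllers | Lower bound | Upper bound |
|---|---|---|
| Arbitrary output feedback | $n\ln2$ | $4\mathcal Gn/\pi$ |
| Eventually linear output feedback | $4\mathcal Gn/\pi$ | $4\mathcal Gn/\pi$ |
| Linear state feedback | not treated | $\frac\pi2\sqrt n$ |

**Example 1.** Let $\theta=1$. By Theorem 2, every eventually linear output feedback has a worst-case time constant above $3\times10^3$ for $n=20$, above $10^8$ for $n=30$, and above $10^{13}$ for $n=40$. No choice of coefficients, controller order, or switching thresholds within this class changes these bounds. For $n=40$, the state feedback of Proposition 1 guarantees a time constant below $10^{11}$.

## VI. Conclusion

For feedforward systems with time-varying uncertainty, exponentially slow convergence and peaks of size $e^{\Omega(n^2)}$ are unavoidable in the worst case under deterministic output feedback. Among eventually linear controllers, the exact base of the slowdown is $e^{4\mathcal G/\pi}$. Gain scaling with Butterworth coefficients attains this base, and a switching logic preserves it when the growth rate is unknown. Whether a nonlinear or persistently time-varying controller can reduce the base is not settled here. By Theorem 1, none can reduce it below $2$.
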